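\documentclass[aps,pra,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\id}{\mathds{1}}
\newcommand{\reof}{E_{F,2}^{\mathrm G}}
\newcommand{\ktwo}{K^{\mathrm G}_{\leftrightarrow}}
\newcommand{\kone}{K^{\mathrm G}_{\leftarrow}}
\newcommand{\kgm}{K^{\mathrm{G,M}}_{\leftrightarrow}}
\newcommand{\kgb}{K^{\mathrm{G,B}}_{\leftrightarrow}}
\newcommand{\eqt}[1]{\stackrel{#1}{=}}
\newcommand{\leqt}[1]{\stackrel{#1}{\leq}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Key distillation from mixed Gaussian states with Gaussian operations:\\ below the R\'enyi-2 bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

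\begin{abstract}
Lami, Mi\v{s}ta and Adesso bounded the secret key that local Gaussian operations and public communication extract from a Gaussian state by its R\'enyi-2 Gaussian entanglement of formation $\reof$ (by $2\reof$ for general interactive protocols), and found the exact one-way rate of pure states. We prove smaller bounds for mixed states, with the eavesdropper holding a purification. For a two-mode squeezed vacuum with pure loss on Bob's mode, we determine the rate exactly, at every squeezing and transmissivity, in two settings. The first allows adaptive Gaussian operations and one-way communication from Bob. The second allows unlimited two-way communication, provided that Bob begins by measuring all his modes with a fixed, possibly collective, Gaussian measurement. Homodyne detection with reverse reconciliation is optimal in both. Whenever this state is mixed and entangled, the rate lies strictly below both $\reof$ and the rate attainable with arbitrary operations. In these two settings, the formula also gives a new bound for all two-mode states and shows that the rate is not additive. For general interactive Gaussian protocols and any number of modes, we prove that the key of every entangled Gaussian state of full rank is strictly smaller than $\reof$. The gap we certify in this last case is small, and we do not determine the rate.
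\end{abstract}

\maketitle

\section{Introduction}

Most continuous variable (CV) key distribution schemes use Gaussian states and Gaussian measurements, followed by classical processing of any kind~\cite{Weedbrook}. The best rate compatible with this restriction measures how much can still be gained without non-Gaussian hardware.

Lami, Mi\v{s}ta and Adesso~\cite{LMA} related this rate to the R\'enyi-2 Gaussian entanglement of formation $\reof$~\cite{AGS}. They proved that $\reof$ bounds the key if communication is one-way, or if both parties begin with destructive Gaussian measurements, and that pure states attain the bound. For general interactive protocols they obtained $2\reof$ and conjectured that the factor $2$ can be dropped. They also raised the possibility that $\reof$ equals the two-way Gaussian key rate.

All these bounds are derived by letting the eavesdropper, Eve, make a Gaussian measurement. Here we let her keep a quantum memory, and this leads to smaller bounds for mixed states. After setting up the notation (Section~\ref{sec:basics}) and the protocols (Section~\ref{sec:protocols}), we prove three results in Section~\ref{sec:bounds}.

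First, we give a bound on the one-way key of any Gaussian state that never exceeds $\reof$. We also compute the Bob-to-Alice key of the main example of~\cite{LMA}, a two-mode squeezed vacuum with pure loss on Bob's side (Theorem~\ref{thm:one}). Second, we show that two-way communication does not increase the rate of this state, as long as Bob begins with a fixed destructive Gaussian measurement (Theorem~\ref{thm:two}). That measurement may act jointly on all copies, and Alice may be fully adaptive. Third, for general interactive Gaussian protocols we prove that the key is \emph{strictly} below $\reof$ for every entangled Gaussian state of full rank (Theorem~\ref{thm:strict}). The inequality conjectured in~\cite{LMA} is the noiseless case of this argument. Section~\ref{sec:applications} compares the exact rate with earlier bounds, and deduces that the rates in the first two settings are not additive.

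The optimal protocol in the first two results is the familiar one based on squeezed states, homodyne detection and reverse reconciliation~\cite{Cerf,Grosshans,GP}. What is new is the matching converse. Without the Gaussian restriction, the key of the same state was recently determined by Pirandola~\cite{Pirandola26} and by Falco et al.~\cite{Falco}, who extended the result of~\cite{PLOB} to finite energy. Ortolano et al.~\cite{Ortolano} optimised lower bounds on channel capacities over the sender's single-mode Gaussian measurement, at infinite squeezing.

Our two-way converses give Eve an extra system, pay for the information it carries, and then process her enlarged system. This scheme is due to Renner and Wolf~\cite{RW} and to Gohari and Anantharam~\cite{GA}; see~\cite{Christandl} for a quantum version of the former. Strengthening an observer without changing the target rate resembles the enhancement method for Gaussian secrecy problems~\cite{LiuShamai,WO}. Our third result has a classical relative in the work of Chitambar, Fortescue and Hsieh~\cite{CFH}, who showed that only special sources yield key at the rate of the conditional mutual information.

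\section{Continuous variable preliminaries}\label{sec:basics}

\subsection{Gaussian states and their entropies}

We refer to~\cite{Weedbrook,Serafini} for background. Logarithms are in base $2$. We scale the quadratures so that a Gaussian state with quantum covariance matrix (QCM) $V\geq i\Omega$ has as its Wigner function a normal density with covariance $V$. Coherent states have $V=\id$. The \emph{Wigner variable} $W_A$ of a system $A$ is a random vector with this density.

The symplectic eigenvalues $\nu_j$ of a QCM are at least $1$. The state is pure if they all equal $1$, and has \emph{full rank} if they all exceed $1$. Every QCM dominates a pure one, and a pure QCM $\gamma$ satisfies $\gamma^{-1}=\Omega^\intercal\gamma\Omega$. The R\'enyi-2 and von Neumann entropies are
\begin{equation}
M(V)=\tfrac12\log\det V,\qquad S(V)=\sum_j s(\nu_j),\qquad
s(\nu)\coloneqq\tfrac{\nu+1}{2}\log\tfrac{\nu+1}{2}-\tfrac{\nu-1}{2}\log\tfrac{\nu-1}{2}.
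\end{equation}
For $m$ modes, integrating $\log(\nu_j^2-t^2)$ gives
\begin{equation}\label{integral}
S(V)=mc_0+\frac12\int_0^1\log\det(V+it\Omega)\,dt,\qquad c_0\coloneqq\frac1{\ln2}-1,
\end{equation}
a formula recorded in~\cite{Rubboli}. We write
\begin{equation}
\delta(\nu)\coloneqq s(\nu)-\log\nu,\qquad \Delta(V)\coloneqq S(V)-M(V)=\sum_j\delta(\nu_j).
\end{equation}
By~\eqref{integral}, the function
\begin{equation}\label{phi}
\phi(u)\coloneqq\delta(u^{-1/2})=c_0+\frac12\int_0^1\log(1-t^2u)\,dt
\end{equation}
is concave and strictly decreasing on $(0,1]$. In particular, $\delta$ is strictly increasing. The ordered symplectic eigenvalues are monotone in the matrix order~\cite{Giedke,BhatiaJain}, so $V\leq V'$ implies $\Delta(V)\leq\Delta(V')$.

The R\'enyi-2 Gaussian entanglement of formation is
\begin{equation}
\reof(V)\coloneqq\min\{M(\gamma_A):\ \gamma\leq V,\ \gamma\text{ a pure QCM on }AB\}.
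\end{equation}
The minimum exists by compactness. Up to local symplectic maps, a pure state of $m_A+m_B$ modes consists of $\min\{m_A,m_B\}$ two-mode squeezed vacua, with any remaining modes in the vacuum~\cite{Botero,Giedke}.

\subsection{Gaussian measurements}

A Gaussian measurement is specified by a QCM $\Gamma$, called its seed. Its outcome is distributed as the Wigner variable plus independent normal noise of covariance $\Gamma$. A mixed seed amounts to a pure seed followed by classical noise. A passive (orthogonal symplectic) map brings any pure seed to the form $\bigoplus_i\diag(g_i,1/g_i)$ with $g_i\leq1$. After rescaling, the outcome on one mode is then
\begin{equation}\label{dyne}
y_x=x+\sqrt g\,n_x,\qquad y_p=\sqrt g\,p+n_p,
\end{equation}
with $n_x,n_p$ independent standard normal variables. We include the limit $g=0$, which is homodyne detection.

\subsection{Lossy pairs}

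Take a two-mode squeezed vacuum with mean photon number $N$ per mode, and send Bob's mode through a pure loss channel of transmissivity $\eta$. The local variances of Alice, Bob and the environment $E$ are
\begin{equation}
a=2N+1,\qquad b=2\eta N+1,\qquad e=2(1-\eta)N+1=a-b+1 .
\end{equation}
The letter $e$ always has this meaning below. We call the state of $AB$ a \emph{lossy pair} and denote its QCM by $\Lambda(a,b)$, where $a\geq b\geq1$. The state of $ABE$ is pure. The triples $(x_A,x_B,x_E)$ and $(-p_A,p_B,p_E)$ are independent, and each has covariance
\begin{equation}\label{cov}
\begin{pmatrix}
a&\sqrt{ab-e}&\sqrt{ae-b}\\
\sqrt{ab-e}&b&\sqrt{be-a}\\
\sqrt{ae-b}&\sqrt{be-a}&e
\end{pmatrix},\qquad
\begin{aligned}
ab-e&=(a+1)(b-1),\\ ae-b&=(a+1)(e-1),\\ be-a&=(b-1)(e-1).
\end{aligned}
\end{equation}
The state of $n$ copies is unchanged if the same passive map acts on $B^n$ and on $E^n$, while its momentum-reversed version acts on $A^n$. We call this the \emph{passive symmetry}.

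If Bob performs the measurement~\eqref{dyne}, the conditional QCM of $E$ is $\diag(v_x,v_p)$, with
\begin{equation}\label{v}
v_x=\frac{a+eg}{b+g}\geq1,\qquad v_p=\frac{e+ag}{1+bg}\geq1 .
\end{equation}
Its symplectic eigenvalue is largest for homodyne detection,
\begin{equation}\label{numax}
\nu(g)\coloneqq\sqrt{v_xv_p}\leq\nu(0)=\sqrt{ae/b},
\end{equation}
because $ae(b+g)(1+bg)-b(a+eg)(e+ag)=g(be-a)(ab-e)\geq0$. The exact rates below are given by
\begin{equation}\label{k}
k(a,b)\coloneqq\frac12\log\frac{ab}{e}+s\big(\sqrt{ae/b}\big)-s(e)=\log a-s(e)+\delta\big(\sqrt{ae/b}\big).
\end{equation}
Without loss, this reduces to $k(a,a)=\log a$.

\section{Gaussian protocols for key distillation}\label{sec:protocols}

\subsection{Protocols and rates}

We use the protocols of~\cite{LMA}, built from Gaussian local operations and public communication (GLOPC). Alice and Bob keep classical records $X$ and $Y$, each of which contains the public transcript $C$. A protocol is a finite sequence of steps, in each of which one party
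\begin{enumerate}
\item[(i)] adds a randomised function of their record to that record;
\item[(ii)] appends a vacuum mode;
\item[(iii)] applies a Gaussian unitary chosen as a function of their record;
\item[(iv)] measures $x$ on one mode, records the outcome and removes the mode; or
\item[(v)] announces a function of their record.
\end{enumerate}
Every Gaussian measurement can be composed from these steps. By padding with dummy modes, we assume that the order of the step types is fixed and that all modes are eventually measured. The keys $K_A$ and $K_B$ are functions of the final records.

Eve holds $C$ and a purification $E^n$ of the $n$ input copies. A rate $R$ is achievable if $K_AK_BCE^n$ can be brought, with trace norm error vanishing as $n\to\infty$, to a state in which $K_A=K_B$ is uniform on $\lceil nR\rceil$ bits and independent of $CE^n$. The supremum of the achievable rates is denoted by
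\begin{itemize}
\item $\ktwo$ for general GLOPC protocols;
\item $\kone$ if only Bob makes announcements;
\item $\kgm$ if both parties begin with fixed Gaussian measurements of all their modes;
\item $\kgb$ if only Bob is required to begin in this way.
\end{itemize}
The fixed measurements may be collective over the $n$ copies. The first three rates are those of~\cite{LMA}, up to exchanging the parties in the one-way case. The fourth satisfies $\kgm\leq\kgb\leq\ktwo$.

Our lower bounds all come from the theorem of Devetak and Winter~\cite[Theorem~1]{DW}. If the same measurements, with outcomes $X_0$ and $Y_0$, are made on each copy, then every rate below
\begin{equation}\label{DW}
I(X_0:Y_0)-I(Y_0:E)
\end{equation}
is achievable with one message from Bob. Continuous outcomes are first binned, and an infinite-dimensional $E$ of finite entropy is covered by~\cite{FAR,BFS}.

\begin{lemma}\label{lem:mono}
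The four rates are invariant under local symplectic maps. If $V'\leq V$ are QCMs, each rate is at least as large on $V'$ as on $V$.
\end{lemma}

\begin{proof}
Local symplectic maps can be absorbed into the protocol. To produce $V$ from $V'$, Bob draws and announces a normal vector with covariance $V-V'$. Both parties displace their modes accordingly, or shift their outcomes if they have already measured. Eve now holds an extension of the state with QCM $V$. Every extension is obtained from a purification by a channel, so a secure protocol for $V$ remains secure.
\end{proof}

\subsection{Phase space simulation}\label{sec:simulation}

As in~\cite{LMA}, we simulate protocols classically on the Wigner variables~\cite{Bartlett,MariEisert}. Step (ii) appends an independent standard normal pair, step (iii) is an affine symplectic map, and step (iv) records one $x$ and deletes the matching $p$. If $F$ is an untouched system, jointly Gaussian with the input, then the law of $W_F$ given the records is the Wigner function of the conditional state of $F$.

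Given both records, the Wigner variables are jointly Gaussian even if the protocol is adaptive. Their law is found by \emph{freezing} the unitaries at their realised values and conditioning on the observed outcomes. This follows by induction on the steps, since controls and messages depend only on the records and on independent randomness. The conditional covariances depend only on the frozen symplectic matrices.

All quantum systems on which we condition have finite mean energy, and hence finite entropy. We use the chain rule and strong subadditivity for these systems together with continuous classical variables. One standard consequence~\cite{Maurer,AC,Christandl} is that a classical interactive protocol with inputs $U,U'$ satisfies
\begin{equation}\label{interactive}
I(X:Y|JC)\leq I(U:U'|J)
\end{equation}
for any system $J$ prepared from $(U,U')$. Indeed, neither local processing nor an announcement can increase the mutual information between the two sides conditioned on $J$ and the transcript.

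\subsection{Helping the eavesdropper}

The next lemma is the argument of~\cite{RW,GA}, written with quantum side information.

\begin{lemma}\label{lem:help}
Consider a sequence of protocols achieving the rate $R$. For each $n$, let $E'$ be the output of a channel acting on $E^n$. Extend the state of $XYE'$ by a system $L$, keeping $XY$ classical, and let $J$ be the output of a channel acting on $E'L$. Then
\begin{equation}\label{help}
nR\leq I(X:Y|JC)+I(XY:L|E')+o(n).
\end{equation}
\end{lemma}

\begin{proof}
The continuity of the conditional entropy~\cite{Winter} and Fano's inequality give
\begin{equation}\label{fano}
H(K_B|E^nC)\geq nR-o(n),\qquad H(K_B|K_A)=o(n).
\end{equation}
Moreover,
\begin{align*}
H(K_B|E^nC)&\leqt{1}H(K_B|E'LC)+I(K_B:L|E'C)\\
&\leqt{2}H(K_B|JC)+I(XY:L|E')\\
&\leqt{3}I(X:Y|JC)+H(K_B|K_A)+I(XY:L|E').
\end{align*}
Step 1 is data processing from $E^n$ to $E'$. Step 2 is data processing from $E'L$ to $J$, together with the chain rule and the fact that $K_BC$ is a function of $Y$. Step 3 uses $H(K_B|JC)=I(X:K_B|JC)+H(K_B|XJC)$.
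\end{proof}

\section{Bounds on the Gaussian secret key}\label{sec:bounds}

\subsection{One-way public communication}

Call a QCM on $AB$ \emph{measurement-degradable} if some Gaussian measurement on $A$ with pure seed leaves $B$ in a pure state. Pure QCMs have this property. So do lossy pairs, since heterodyning $A$ leaves $B$ with variance $b-(ab-e)/(a+1)=1$. The property is preserved under direct sums. Define
\begin{equation}
D(V)\coloneqq\inf\{M(V'_A)-M(V'):\ V'\leq V,\ V'\text{ a measurement-degradable QCM}\}.
\end{equation}

\begin{thm}\label{thm:one}
For every bipartite QCM $V$,
\begin{equation}\label{one-general}
\kone(V)\leq D(V)\leq\reof(V).
\end{equation}
For every lossy pair,
\begin{equation}\label{one-exact}
\kone(\Lambda(a,b))=k(a,b).
\end{equation}
\end{thm}

\begin{proof}
Restricting the infimum to pure $V'$ gives $D\leq\reof$. By Lemma~\ref{lem:mono}, it suffices to prove $\kone(V)\leq M(V_A)-M(V)$ for measurement-degradable $V$. We adapt the usual converse for a degraded eavesdropper.

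Take a Gaussian purification of $V$. The degrading measurement leaves both $BE$ and $B$ pure, so it leaves $BE$ in a product state. Its outcome is $W_A$ plus independent noise. From $W_A$ alone one can therefore prepare a system $\widetilde E$ such that $B\widetilde E$ has the same state as $BE$. Do this on each copy.

In a one-way protocol, Bob can complete all his steps before Alice begins. Then $Y\widetilde E^n$ and $YE^n$ have the same state, and $K_A$ can be generated from $W_{A^n}$ and $C$. Hence
\begin{equation}\label{one1}
\begin{aligned}
H(K_B|E^nC)&=H(K_B|\widetilde E^nC)\\
&\leq I(Y:W_{A^n}|\widetilde E^n)+H(K_B|K_A)\\
&=I(Y:W_{A^n})-I(Y:E^n)+H(K_B|K_A).
\end{aligned}
\end{equation}
Given $Y$, the state of $A^nE^n$ is pure and Gaussian. If $\Sigma_Y$ denotes its QCM on $E^n$, its R\'enyi-2 entropy on $A^n$ is thus $M(\Sigma_Y)$, and
\begin{equation*}
I(Y:W_{A^n})=nM(V_A)-\mathbb E\,M(\Sigma_Y),\qquad I(Y:E^n)=nS(V_E)-\mathbb E\,S(\Sigma_Y).
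\end{equation*}
Together with~\eqref{fano} and~\eqref{one1}, this gives
\begin{equation}\label{one2}
nR\leq nM(V_A)-nS(V_E)+\mathbb E\,\Delta(\Sigma_Y)+o(n).
\end{equation}
By freezing, $\Sigma_Y\leq V_E^{\oplus n}$, so $\Delta(\Sigma_Y)\leq n\Delta(V_E)$. Since $M(V_E)=M(V)$, we obtain~\eqref{one-general}.

Now let $V=\Lambda(a,b)$. Bob's frozen circuit consists of vacuum ancillae, a Gaussian unitary, and homodyne detection of every mode. It is a limit of Gaussian measurements on $B^n$ with pure seeds. For a pure seed, the passive symmetry shows that the conditional QCM of $E^n$ has symplectic eigenvalues $\nu(g_1),\ldots,\nu(g_n)$. By~\eqref{numax} and continuity, $\Delta(\Sigma_Y)\leq n\,\delta(\sqrt{ae/b})$ for every record. Then~\eqref{one2} gives $R\leq k(a,b)$.

Conversely, let both parties measure $x$ on every copy. Then $I(X_0:Y_0)=\frac12\log(ab/e)$ and $I(Y_0:E)=s(e)-s(\sqrt{ae/b})$, so~\eqref{DW} equals $k(a,b)$.
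\end{proof}

\subsection{Two-way public communication after Bob's measurement}

The substitution in~\eqref{one1} fails once Alice speaks, because her messages are correlated differently with $E$ and with $\widetilde E$. For classical sources, interaction can in fact raise the key even when Alice can simulate Eve~\cite{Maurer}. Our second result excludes such a gain for lossy pairs, if Bob measures first.

\begin{thm}\label{thm:two}
For all $a\geq b\geq1$,
\begin{equation}
\kgm(\Lambda(a,b))=\kgb(\Lambda(a,b))=k(a,b).
\end{equation}
\end{thm}

The idea is to give Eve modes displaced according to Bob's outcome. By interfering them with her own mode, she obtains a system that depends on Bob's outcome only through $W_A$.

\begin{proof}
The homodyne protocol above shows that $\kgm\geq k(a,b)$, so it remains to prove $\kgb\leq k(a,b)$. We may take Bob's seed to be pure, since he can add noise himself. By the passive symmetry, we may further assume that he measures the copies separately as in~\eqref{dyne}, with parameters $g_1,\ldots,g_n\in[0,1]$. The accompanying map on $A^n$ is absorbed into Alice's protocol, and the one on $E^n$ does not affect security. We describe the construction for one copy, with parameter $g$ and outcome $Y_0=(y_x,y_p)$.

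\emph{Step 1: the auxiliary systems.} Let $(m_x,m_p)$ be the mean of $E$ given $Y_0$. Write $\sigma(u,u')$ for the Gaussian state with QCM $\diag(v_x,v_p)$ and mean $(um_x,u'm_p)$, so that $E$ is in the state $\sigma(1,1)$ given $Y_0$. Set
\begin{equation}\label{h}
h_x\coloneqq\frac{(a+1)(1+g)}{e+ag},\qquad h_p\coloneqq\frac{(a+1)(1+g)}{a+eg},\qquad T\coloneqq\frac{h_p}{h_x}.
\end{equation}
We have $h_x\geq h_p\geq1$. From $Y_0$, prepare two modes $L=L_1L_2$ in the state
\begin{equation*}
\sigma\big(\sqrt{h_p-1},\sqrt{h_p-1}\big)\otimes\sigma\big(\sqrt{h_x-h_p},0\big).
\end{equation*}
Given $Y_0$, the three modes $E,L_1,L_2$ are independent and have equal QCMs, so beam splitters only rotate their means.

Mix $E$ and $L_1$ at transmissivity $1/h_p$. One output, $F$, is in the state $\sigma(\sqrt{h_p},\sqrt{h_p})$. The other is in the fixed state $\sigma(0,0)$ and is discarded. Next, form the modes
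\begin{equation}\label{bs}
J_1=\sqrt T\,F+\sqrt{1-T}\,L_2,\qquad J_2=-\sqrt{1-T}\,F+\sqrt T\,L_2 .
\end{equation}
Given $Y_0$, the mean of $x_{J_1}$ is $\sqrt{h_x}\,m_x$ and that of $x_{J_2}$ is zero. Finally, measure $p$ on $J_2$, call the outcome $P$, and put $J\coloneqq(J_1,P)$. The map from $EL$ to $J$ is a channel that does not depend on $Y_0$.

\emph{Step 2: $J$ can be prepared from $W_A$.} In terms of Wigner variables,
\begin{equation}\label{xJ}
\sqrt{h_x}\,x_{J_1}=x_E+(h_x-1)m_x+n_1,\qquad \sqrt{h_p}\,p_F=p_E+(h_p-1)m_p+n_2,
\end{equation}
where $n_1,n_2$ are independent noises of variances $(h_x-1)v_x$ and $(h_p-1)v_p$. From~\eqref{cov} we find
\begin{gather*}
\Var(x_E|x_A)=\frac ba,\qquad \Cov(x_E,y_x|x_A)=-\frac{\sqrt{be-a}}{a},\qquad \Var(y_x|x_A)=\frac{e+ag}{a},\\
(h_x-1)m_x=\frac{b+g}{e+ag}\cdot\frac{\sqrt{be-a}}{b+g}\,y_x=\frac{\sqrt{be-a}}{e+ag}\,y_x .
\end{gather*}
Given $x_A$, the variable $x_E+(h_x-1)m_x$ is therefore uncorrelated with $y_x$, and its variance is $(1+bg)/(e+ag)$. Adding $\Var n_1=(a+eg)/(e+ag)$ gives exactly $h_x$. Thus, given $x_A$, the variable $x_{J_1}$ is independent of $y_x$ and has variance $1$.

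Replacing $g$ by $1/g$, with a limit if $g=0$, shows in the same way that given $p_A$ the variable $p_F$ is independent of $y_p$ and has variance $1$. The variable $p_{L_2}$ is independent noise of variance $v_p$. It follows that $(W_{J_1},P)$ is independent of $Y_0$ given $W_A$, and that
\begin{equation}
\Cov(W_{J_1}|W_A,P)=\diag\left(1,\ \frac{1}{T+(1-T)/v_p}\right)\geq\id .
\end{equation}
This is a valid QCM. The conditional law of $(W_{J_1},P)$ hence defines a classical--quantum channel from $W_A$ to $J$.

Apply the construction to all copies. By Section~\ref{sec:simulation}, the joint state of the records and $J^n$ can be produced as follows: sample $(W_{A^n},Y_0^n)$, prepare $J^n$ from $W_{A^n}$ with these channels, and run a classical interactive protocol on $(W_{A^n},Y_0^n)$. By~\eqref{interactive},
\begin{equation*}
I(X:Y|J^nC)\leq I(W_{A^n}:Y_0^n|J^n)=I(Y_0^n:W_{A^n})-I(Y_0^n:J^n).
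\end{equation*}
Since $L^n$ is prepared from $Y_0^n$ alone, we also have
\begin{equation*}
I(XY:L^n|E^n)=I(Y_0^n:E^nL^n)-I(Y_0^n:E^n).
\end{equation*}
Both right-hand sides are sums over the copies. Lemma~\ref{lem:help} with $E'=E^n$ now gives $nR\leq\sum_i r(g_i)+o(n)$, where
\begin{equation}\label{r}
r(g)\coloneqq I(Y_0:W_A)-I(Y_0:E)+I(Y_0:EL)-I(Y_0:J).
\end{equation}

\emph{Step 3: evaluating $r(g)$.} Let $V_{12}$ be the unconditional QCM of $J_1J_2$, let $V_{1|P}$ be the QCM of $J_1$ given $P$, and put $\nu=\nu(g)$. Splitting $S=M+\Delta$ in the last two terms of~\eqref{r}, we get
\begin{align*}
I(Y_0:W_A)-I(Y_0:E)&=\log a-s(e)+\delta(\nu),\\
I(Y_0:EL)=I(Y_0:J_1J_2)&=I(Y_0:W_{J_1}W_{J_2})+\Delta(V_{12})-2\delta(\nu),\\
I(Y_0:J)&=I(Y_0:W_{J_1}P)+\Delta(V_{1|P})-\delta(\nu).
\end{align*}
The two classical mutual informations on the right coincide, because $x_{J_2}$ is independent of $(Y_0,W_{J_1},P)$. Therefore
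\begin{equation}
r(g)=\log a-s(e)+\Delta(V_{12})-\Delta(V_{1|P}).
\end{equation}

The matrix $V_{12}$ has no $xp$ cross terms. Its $x$ block $\mathsf X$ is diagonal, with $\mathsf X_{22}=v_x$. Its $p$ block $\mathsf P$ is obtained by the rotation~\eqref{bs} from $\diag(f,v_p)$, where
\begin{equation*}
f\coloneqq\Var p_F=v_p+h_p(e-v_p)\geq e .
\end{equation*}
The inverse squares of the symplectic eigenvalues of $V_{12}$ are the eigenvalues of $\mathsf X^{-1/2}\mathsf P^{-1}\mathsf X^{-1/2}$. The diagonal entries of this matrix are
\begin{equation*}
u_1=\frac1{\det V_{1|P}},\qquad u_2=\frac1{v_x}\left(\frac{1-T}{f}+\frac T{v_p}\right).
\end{equation*}
The diagonal of a symmetric matrix is majorised by its spectrum, and the function $\phi$ in~\eqref{phi} is concave. Hence $\Delta(V_{12})\leq\phi(u_1)+\phi(u_2)$. As $\phi(u_1)=\Delta(V_{1|P})$, we arrive at
\begin{equation}\label{r2}
r(g)\leq\log a-s(e)+\phi(u_2).
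\end{equation}

\emph{Step 4: comparison with homodyne detection.} Since $\phi$ is decreasing, it remains to show that $u_2\geq b/(ae)$. Put
\begin{equation*}
\omega\coloneqq(1-T)h_p=\frac{(ab-e)(1-g^2)}{(a+eg)^2}\leq\frac{ab-e}{a(b+g)}=1-\frac{e+ag}{a(b+g)},
\end{equation*}
where we used $a+eg\geq a$ and $a+eg\geq b+g$. Then
\begin{equation*}
ev_xu_2=\frac e{v_p}-\omega\,\frac ef\,\frac{e-v_p}{v_p}
\stackrel{1}{\geq}1+(1-\omega)\frac{e-v_p}{v_p}
\eqt{2}1+(1-\omega)\frac{(be-a)g}{e+ag}
\stackrel{3}{\geq}1+\frac{(be-a)g}{a(b+g)}=\frac{bv_x}{a}.
\end{equation*}
Here 1 uses $f\geq e\geq v_p$, 2 follows from~\eqref{v}, and 3 is the bound on $\omega$. By~\eqref{r2} and~\eqref{k}, $r(g)\leq k(a,b)$ for all $g\in[0,1]$, and hence $R\leq k(a,b)$.
\end{proof}

Combining the exact rates with Lemma~\ref{lem:mono} gives a bound for all two-mode states.

\begin{cor}\label{cor:two}
For a QCM $V$ of $1+1$ modes, let $E_{\mathrm L}(V)$ be the infimum of $k(a,b)$ over all $a\geq b\geq1$ such that $V$ dominates some local symplectic image of $\Lambda(a,b)$. Then
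\begin{equation}
\max\big\{\kone(V),\ \kgm(V),\ \kgb(V)\big\}\leq E_{\mathrm L}(V)\leq\reof(V),
\end{equation}
and all three rates equal $E_{\mathrm L}$ on lossy pairs.
\end{cor}

\begin{proof}
The first inequality and the equality case follow from Lemma~\ref{lem:mono} and Theorems~\ref{thm:one} and~\ref{thm:two}. Restricting the infimum to $a=b$ gives $\reof(V)$.
\end{proof}

\subsection{General two-way protocols}

We now allow both parties to interleave measurements and messages, with privately chosen settings. Let $\gamma$ be a pure QCM of $m_A+m_B$ modes, and put $m\coloneqq\min\{m_A,m_B\}$. If the squeezed pairs in its normal form have local variances $a_1,\ldots,a_m$, set
\begin{equation}
\rho_j\coloneqq\sqrt{1-a_j^{-2}},\qquad\bar\rho(\gamma)\coloneqq\frac1m\sum_j\rho_j .
\end{equation}
The function $\bar\rho$ is continuous and vanishes only on product states.

\begin{thm}\label{thm:strict}
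Every bipartite QCM satisfies $\ktwo(V)\leq\reof(V)$. If the state is entangled and has full rank, then
\begin{equation}\label{strict}
\ktwo(V)<\reof(V).
\end{equation}
Moreover, there is a universal constant $c$ such that, for all pure $\gamma$ and all $0<\epsilon\leq1$,
\begin{equation}\label{eps}
\ktwo\big((1+\epsilon)\gamma\big)\leq M(\gamma_A)-m\epsilon\left(\frac{\bar\rho(\gamma)^2}{8}\log\frac1\epsilon-c\right).
\end{equation}
\end{thm}

For entangled $\gamma$, the order $\epsilon\log(1/\epsilon)$ is optimal. Indeed, homodyne detection of each pair achieves $M(\gamma_A)-m\,s(1+\epsilon)$ by~\eqref{DW}. The proof of the theorem rests on the following lemma, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:half}
Let $(W_A,W_B)$ be the image under a symplectic map of independent standard normal pairs $w_1,\ldots,w_l\in\mathbb R^2$. Fix a real $2\times2$ matrix $G$, and let $J$ be prepared in the product of coherent states with means $Gw_1,\ldots,Gw_l$. Then the phase space simulation of any GLOPC protocol on $(W_A,W_B)$ satisfies
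\begin{equation}
I(X:Y|JC)\leq\tfrac12\,I(W_A:W_B|J).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
Lemma~\ref{lem:half} with $G=0$ and Lemma~\ref{lem:help} with trivial $L$ give $\ktwo(\gamma)\leq M(\gamma_A)$ for pure $\gamma$. By Lemma~\ref{lem:mono}, $\ktwo\leq\reof$.

We turn to~\eqref{eps}. Bring $\gamma$ to normal form and drop the unpaired modes, which the parties can prepare themselves. For a pair with local variance $a$, put $\zeta^2=a+\sqrt{a^2-1}$ and introduce two normal modes $(\xi_1,\pi_1)$ and $(\xi_2,\pi_2)$ by
\begin{equation}\label{normal}
x_{A,B}=\frac{\zeta\xi_1\mp\zeta^{-1}\pi_2}{\sqrt2},\qquad p_{A,B}=\frac{\pm\zeta\xi_2+\zeta^{-1}\pi_1}{\sqrt2}.
\end{equation}
In the state $(1+\epsilon)\gamma$, the $2m$ normal modes are independent and thermal, with variance $\nu=1+\epsilon$. We may assume that Eve purifies each with a two-mode squeezed vacuum. We treat all normal modes of all copies in the same way.

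Let $W$ be the Wigner variable of one normal mode, and let $Z=\diag(1,-1)$. Eve's Wigner variable is $\sqrt{1-\nu^{-2}}\,ZW$ plus independent noise of variance $1/\nu$. A quantum-limited amplifier of gain $2\nu/(\nu+1)$ raises this noise variance to exactly $1$. Its output $E'$ can therefore be simulated by a coherent state with mean $\kappa ZW$, where $\kappa^2=2\epsilon/(1+\epsilon)$.

Write $W=z+w$, where $z$ and $w$ are independent and normal with covariances $\epsilon\id$ and $\id$. Put $\lambda=\bar\rho(\gamma)/4$. Let $L$ consist of $z$ and of a mode $L'$ in the coherent state with mean $\lambda\kappa w$. From $E'L$, Eve can displace $E'$ by $-\kappa Zz$ and mix it with $L'$ on a balanced beam splitter. She keeps $z$ and one output $J$, which is coherent with mean
\begin{equation}
Gw,\qquad G=\frac\kappa{\sqrt2}\diag(1+\lambda,\ \lambda-1).
\end{equation}
For each value of $z$, Lemma~\ref{lem:half} applies, since a fixed displacement can be absorbed into the protocol. Also, the records depend on $E'L$ only through the variables $W$. Lemma~\ref{lem:help}, with all the variables $z$ and modes $J$ as Eve's output, thus gives
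\begin{equation}\label{eps1}
\ktwo\big((1+\epsilon)\gamma\big)\leq\frac12\sum_{j=1}^mI(W_{A_j}:W_{B_j}|zJ)+2m\,I(W:L|E').
\end{equation}

To expand these terms, we use that a QCM $\id+H$ on at most two modes, with $H\geq0$ and $H=O(\epsilon)$, has entropy
\begin{equation}\label{small}
S(\id+H)=\tfrac14\Tr H\,\log\tfrac1\epsilon+O(\epsilon).
\end{equation}
This holds because $s(1+x)=\frac x2\log\frac1\epsilon+O(\epsilon)$ for $0\leq x=O(\epsilon)$, while $\prod_j\nu_j^2=\det(\id+H)$ gives $\sum_j(\nu_j-1)=\frac12\Tr H+O(\epsilon^2)$. All the matrices $H$ below are bounded by a universal multiple of $\epsilon$, so the error terms are uniform in $\gamma$.

For the pair $j$, whose two normal modes give a two-mode system $J$,
\begin{equation*}
I(W_{A_j}:W_{B_j}|zJ)=2\log a_j+S(J|zW_{A_j})+S(J|zW_{B_j})-S(J|z).
\end{equation*}
By~\eqref{normal}, given $z$ and either party's Wigner variable, each $\xi$ has variance $(1-\rho_j)/2$ and each $\pi$ has variance $(1+\rho_j)/2$. The three traces in~\eqref{small} therefore combine to $-2\rho_j(G_{11}^2-G_{22}^2)=-4\rho_j\lambda\kappa^2$, and
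\begin{equation}\label{eps2}
\tfrac12I(W_{A_j}:W_{B_j}|zJ)=\log a_j-\rho_j\lambda\,\epsilon\log\tfrac1\epsilon+O(\epsilon).
\end{equation}
For the second term of~\eqref{eps1}, we have
\begin{equation}\label{eps3}
I(W:L|E')=I(W:z)+S(E'L'|z)-S(E')=\lambda^2\epsilon\log\tfrac1\epsilon+O(\epsilon),
\end{equation}
since $I(W:z)=\log(1+\epsilon)$ and the two traces are $2\kappa^2(1+\lambda^2)$ and $2\kappa^2(1+\epsilon)$. Inserting~\eqref{eps2} and~\eqref{eps3} into~\eqref{eps1}, the coefficient of $\epsilon\log(1/\epsilon)$ becomes $m(2\lambda^2-\bar\rho\lambda)=-m\bar\rho^2/8$. This proves~\eqref{eps}.

Finally, let $V$ be entangled, with smallest symplectic eigenvalue $\nu_*>1$. Choose a pure $\gamma\leq V$ with $M(\gamma_A)=\reof(V)$. It is not a product, so $\bar\rho(\gamma)>0$. For small $\epsilon>0$ put $u=\epsilon/(\nu_*-1)$. Since $V\geq\nu_*i\Omega$,
\begin{equation*}
(1+\epsilon)\,i\Omega\leq(1-u)\gamma+uV\leq V .
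\end{equation*}
Hence there is a pure $\gamma_\epsilon$ with $(1+\epsilon)\gamma_\epsilon\leq(1-u)\gamma+uV$. In particular $\gamma_\epsilon\leq(1+O(\epsilon))\gamma$. Inverting this inequality and using the purity of both matrices gives $\gamma\leq(1+O(\epsilon))\gamma_\epsilon$, so $\gamma_\epsilon=\gamma+O(\epsilon)$. By Lemma~\ref{lem:mono} and~\eqref{eps},
\begin{equation*}
\ktwo(V)\leq\ktwo\big((1+\epsilon)\gamma_\epsilon\big)\leq\reof(V)-\frac m8\big(\bar\rho(\gamma)^2-o(1)\big)\,\epsilon\log\frac1\epsilon+O(\epsilon).
\end{equation*}
Taking $\epsilon$ small enough yields~\eqref{strict}.
\end{proof}

\section{Applications and examples}\label{sec:applications}

\subsection{The price of Gaussian measurements under pure loss}

Two upper bounds on $\kone$ and $\kgm$ were available for lossy pairs. One is $\reof=\log\frac{a+b}{e+1}$~\cite{LMA}. The other is the key under arbitrary local operations, $K=s(a)-s(e)$~\cite{Pirandola26,Falco}. If $N>0$ and $0<\eta<1$, then $e<a<be$. Since $\delta$ is strictly increasing, this gives
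\begin{equation}
k(a,b)<\log\frac ae<\min\left\{\log\frac{a+b}{e+1},\ s(a)-s(e)\right\}.
\end{equation}
Neither earlier bound is therefore tight for any mixed entangled lossy pair. In~\cite{LMA}, a gap between Gaussian and unrestricted rates was established for weak squeezing or high transmissivity. For the rates $\kone$, $\kgm$ and $\kgb$, it is present at all $N>0$ and $0<\eta\leq1$. Table~\ref{tab} lists some values.

\begin{table}[h]
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c@{\qquad}c}
\hline
&$N=1/2$&$N=1$&$N=2$&$N\to\infty$\\
\hline
$\reof$~\cite{LMA}&0.485&0.737&1.000&1.585\\
Unrestricted key~\cite{Pirandola26,Falco}&0.475&0.623&0.755&1.000\\
$\kone=\kgm=\kgb=k(a,b)$&0.396&0.560&0.713&1.000\\
\hline
\end{tabular}
\caption{Bits per copy for a lossy pair with transmissivity $\eta=1/2$.}
\label{tab}
\end{table}

\subsection{Failure of additivity}

It is natural to try to extend Corollary~\ref{cor:two} to many modes by summing $k$ over different lossy pairs. The exact formula shows that this fails.

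\begin{prop}
There are $a>b>1$ and $d>1$ such that
\begin{equation}
\mathcal K\big(\Lambda(a,b)\oplus\Lambda(d,d)\big)>\mathcal K\big(\Lambda(a,b)\big)+\mathcal K\big(\Lambda(d,d)\big)
\end{equation}
for each $\mathcal K\in\{\kone,\kgm,\kgb\}$.
\end{prop}

\begin{proof}
By Theorems~\ref{thm:one} and~\ref{thm:two}, the right-hand side is $k(a,b)+\log d$. Label the two pairs by $1$ and $2$, and put $t_1=\sqrt{ab-e}/a$ and $t_2=\sqrt{d^2-1}/d$. Take $d$ so large that $t_2>t_1$.

Bob measures the commuting quadratures $x_{B_1}+x_{B_2}$ and $p_{B_1}-p_{B_2}$. Alice jointly measures $t_1x_{A_1}+t_2x_{A_2}$ and $-t_1p_{A_1}+t_2p_{A_2}$. These are the quadratures of one mode multiplied by $\sqrt{t_2^2-t_1^2}$, so heterodyne detection adds noise of variance
\begin{equation*}
t_2^2-t_1^2\leq1-t_1^2=\frac{e-1}{a}+\frac e{a^2}.
\end{equation*}
Bob's two outcomes are independent, with variance $b+d$. Each differs from Alice's corresponding outcome by an error of variance at most $e/a+1/d+1-t_1^2$. Hence
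\begin{equation*}
I(X_0:Y_0)\geq\log\frac{b+d}{(2e-1)/a+e/a^2+1/d},\qquad I(Y_0:E)=s(e)-s\left(\frac{a+ed}{b+d}\right).
\end{equation*}
Let $d\to\infty$, and then $a\to\infty$ at fixed $e=1+\epsilon$. In this limit, the excess of~\eqref{DW} over $k(a,b)+\log d$ is at least
\begin{equation*}
s(e)-\delta(\sqrt e)-\log(2e-1)=\frac\epsilon4\log\frac1\epsilon+O(\epsilon),
\end{equation*}
which is positive for small $\epsilon$.
\end{proof}

\section{Conclusions}

The R\'enyi-2 Gaussian entanglement of formation equals the Gaussian key of pure states, but it exceeds the Gaussian key of every entangled Gaussian state of full rank. For lossy pairs we found the exact rate when only Bob communicates, and when communication is two-way but Bob begins with a fixed destructive Gaussian measurement. In these settings, collective Gaussian measurements and more elaborate classical processing cannot improve on homodyne detection with reverse reconciliation.

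Two limitations remain. We do not know whether $\ktwo(\Lambda(a,b))=k(a,b)$, because the auxiliary systems in Theorem~\ref{thm:two} depend on Bob's measurement setting, which a general protocol may choose adaptively and keep private. Also, Theorem~\ref{thm:strict} certifies only a numerically small gap, and its strict inequality does not cover states that lack full rank.

\appendix

\section{Proof of Lemma~\ref{lem:half}}\label{app}

Put $I_0\coloneqq I(W_A:W_B|J)$ for the initial variables. From now on, $W_A$ and $W_B$ denote the Wigner variables of the modes currently held. We describe a homodyne step by Alice, writing $W_A=(q,p,W_A')$, where $q$ is recorded and $p$ is deleted. Bob's steps are symmetric. The plan is to show that the deleted variables carry away at least half of $I_0$.

\subsection{Reduction to frozen circuits}

Consider a frozen sequence of steps (ii)--(iv) that measures all modes. Let $Q$ collect the earlier outcomes of both parties. To each homodyne step assign the numbers
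\begin{equation}
\mathsf r\coloneqq I(q:W_B|QJ),\qquad\mathsf d\coloneqq I(p:W_B|qW_A'QJ).
\end{equation}
By the chain rule, this step lowers $I(W_A:W_B|QJ)$ by $\mathsf r+\mathsf d$. Steps (ii) and (iii) leave that quantity unchanged. Summing over the steps of both parties gives
\begin{equation}\label{sum}
\sum(\mathsf r+\mathsf d)=I_0 .
\end{equation}

In the actual protocol, consider $\Phi\coloneqq I(XW_A:YW_B|JC)$. It starts at $I_0$ and ends at $I(X:Y|JC)$. As in~\eqref{interactive}, no step increases it. A homodyne step by Alice lowers it by
\begin{equation*}
I(p:YW_B|XqW_A'J)\geq I(p:W_B|XYqW_A'J)=\mathbb E\,\mathsf d .
\end{equation*}
The equality follows by freezing (Section~\ref{sec:simulation}), and the expectation is over the realised circuit. With~\eqref{sum}, we obtain $I(X:Y|JC)\leq\mathbb E\sum\mathsf r$. It therefore suffices to show that every frozen circuit satisfies
\begin{equation}\label{goal}
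\sum\mathsf r\leq I_0/2 .
\end{equation}

\subsection{Replacing the quantum system by complex Gaussian variables}

For $t\in[0,1)$, consider the following classical model. The pairs $w_i$ and the ancillae are independent circular complex Gaussian vectors with covariance $\id$, and they undergo the same real linear maps as before. The system $J$ is replaced by the variables $Gw_i+n_i$, where the $n_i$ are independent circular complex Gaussian vectors with covariance $\id+it\Omega>0$. Write $I_t$ for one half of the Shannon conditional mutual information in this model.

Suppose that in the real model $J$ has QCM $\Sigma$ given some linear functions of the Wigner variables. Then its replacement has covariance $\Sigma+it\Omega$ given the same functions. For jointly Gaussian linear functions $U,U',U''$, apply~\eqref{integral} to the four entropies in
\begin{equation*}
I(U:U'|U''J)=I(U:U'|U'')+S(J|UU'')+S(J|U'U'')-S(J|UU'U'')-S(J|U'').
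\end{equation*}
The constants cancel, leaving
\begin{equation}
I(U:U'|U''J)=\int_0^1I_t(U:U'|U''J)\,dt .
\end{equation}
So it is enough to prove~\eqref{goal} for each $t$, with $\mathsf r$ and $I_0$ computed from $I_t$. Fix $t$, condition on $J$ throughout, and omit $J$ from the notation.

The $w_i$ are now independent and share one Hermitian $2\times2$ covariance $\tau$, with $0<\tau\leq\id$. Any such matrix can be written as
\begin{equation*}
\tau=\alpha(\gamma_1+i\theta\Omega),
\end{equation*}
where $\alpha>0$, $|\theta|<1$, and $\gamma_1>0$ is real with determinant $1$. Testing $\tau\leq\id$ on the two eigenvectors of $i\Omega$ and using $\Tr\gamma_1\geq2$, we find $\alpha(1+|\theta|)\leq1$.

Call a covariance \emph{balanced} if it equals $\alpha(\gamma+i\theta\Omega)$ for some pure QCM $\gamma$, with these values of $\alpha$ and $\theta$. The initial covariance of $(W_A,W_B)$ is balanced. Since $\alpha(\id+i\theta\Omega)\leq\id$, each ancilla is the sum of a variable with covariance $\alpha(\id+i\theta\Omega)$ and an independent Gaussian noise. Collect these noises for all of Alice's ancillae in $N_A$, and for all of Bob's in $N_B$. Write $\mathsf N=N_AN_B$.

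\subsection{Balanced covariances}

Given $\mathsf N$ and $Q$, the covariance of $(W_A,W_B)$ is balanced at every stage. This is clear for steps (ii) and (iii). In step (iv), the variance of $q$ and its covariances with the other modes do not involve $\theta$. Conditioning on $q$ and deleting $p$ therefore replaces $\gamma$ by the QCM left after homodyne detection, which is again pure.

The two marginals of a pure QCM have the same symplectic eigenvalues, apart from those equal to $1$. Consequently
\begin{equation}
I_t(W_A:W_B|\mathsf NQ)=2\mu,\qquad\mu\coloneqq\frac12\sum_j\log\frac{\nu_j^2-\theta^2}{1-\theta^2},
\end{equation}
where the $\nu_j$ are the symplectic eigenvalues of either marginal.

Define $\mathsf r_0$ and $\mathsf d_0$ like $\mathsf r$ and $\mathsf d$, but conditioned on $\mathsf N$ as well. Up to an additive constant, $\mu$ is half the differential entropy of $W_B$ given $\mathsf NQ$. A homodyne step by Alice hence lowers $\mu$ by exactly $\mathsf r_0$. By the chain rule, it lowers $2\mu$ by $\mathsf r_0+\mathsf d_0$. Thus $\mathsf r_0=\mathsf d_0$ at every step. Since $2\mu$ goes from $I_0$ to $0$,
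\begin{equation}\label{halfloss}
\sum\mathsf d_0=I_0/2 .
\end{equation}

Finally, consider $\Psi\coloneqq I_t(N_AW_A:N_BW_B|Q)\geq0$. It starts at $I_0$ and is unchanged by steps (ii) and (iii). A homodyne step by Alice lowers it by
\begin{equation*}
I_t(q:N_BW_B|Q)+I_t(p:N_BW_B|qN_AW_A'Q)\geq\mathsf r+\mathsf d_0 .
\end{equation*}
Summing over all steps gives $\sum\mathsf r+\sum\mathsf d_0\leq I_0$. Together with~\eqref{halfloss}, this proves~\eqref{goal}, and hence the lemma. \qed

\end{document}
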